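# On the stability of competing-risks calibration under background risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** CR D-calibration checks a competing-risks model with one histogram per cause, pooled over all patients. We ask whether its verdict survives when every patient is exposed to the same known, independent background risk and the model is updated exactly. It need not, and we characterize the models for which it does. With at least two causes, a model is CR D-calibrated under every background if and only if it is auto-calibrated cause by cause, that is, correct conditionally on its own predicted curves. This holds under covariate-dependent censoring and without structural assumptions on the model. It fails with a single cause. We also solve the case where the background is recorded as a cause of its own. One random, arbitrarily small background almost surely detects any failure of auto-calibration. Finally, an error of at most $\varepsilon$ under all backgrounds bounds the smooth error of the calibration plots by $O(1/\log(1/\varepsilon))$, and this rate is optimal.

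## 1 INTRODUCTION: DOES CALIBRATION *TRAVEL*?

*My model passed its calibration check. Will it pass again in a population that faces one more risk, if I know that risk exactly?* An epidemic or a toxic treatment can add mortality to several causes of death. Take the mildest case, where the added risk is the same for everyone, independent of the disease, and known. The model can then be updated without refitting, and the update introduces no new error. One would expect a calibrated model to stay calibrated.

Alberge et al. (2026) introduced two calibration measures for competing risks. The marginal measure ${\rm cal}_K^\alpha$ compares average predicted and true incidence curves. Equality of these averages survives the update, which is linear. The other measure, CR D-calibration, uses the ratio $\hat F_k(T|X)/\hat F_k(\infty|X)$ between a patient's predicted incidence at the event time and at infinity. A background risk changes this denominator by a different amount for each patient, so errors that cancelled across patients may stop cancelling.

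We show that this effect reveals everything that can be seen by conditioning on the predictions for a cause. A background never looks at a patient's covariates or predictions. Yet stability under backgrounds turns a pooled notion of calibration into a fully conditional one.

**Contributions**

- We prove that stable CR D-calibration is exactly cause-wise auto-calibration (Theorem 1).
- We characterize stability when the background is a new, separately recorded cause (Theorem 2). For an ordinary survival model, this is again auto-calibration.
- We show that one random background suffices, which yields a consistent test (Theorem 3). No fixed finite family of backgrounds suffices for all models.
- We find the optimal rate at which approximate stability controls calibration plots (Theorem 4).

## 2 BACKGROUND

### 2.1 Problem formulation: adding a known risk

A patient has covariates $X$, an event time $T^*\in(0,\infty)$, a cause $\Delta^*\in\{1,\dots,K\}$ and a censoring time $C\in(0,\infty]$. We observe $X$, $T=\min(T^*,C)$ and $\Delta=\Delta^*\mathbf 1\{T^*<C\}$. The true cumulative incidence functions (CIFs) are $F_k(t)=\mathbb P(T^*\le t,\Delta^*=k\mid X)$, and $S=1-\sum_kF_k$. A model predicts CIFs $\hat F_k$, with $\hat S=1-\sum_k\hat F_k$. All these curves depend measurably on $X$, which we omit from the notation.

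**Assumption 2.1** (*Data*). The $F_k$ are continuous, and $C$ is independent of $(T^*,\Delta^*)$ given $X$.

**Assumption 2.2** (*Model*). The $\hat F_k$ are continuous and nondecreasing, with $\hat F_k(0)=0<\hat F_k(\infty)$. Moreover $\hat S>0$ on $[0,\infty)$ and $\hat S(\infty)=0$.

**Definition 2.3** (*CR D-calibration*; Alberge et al., 2026). For $\rho\in[0,1]$, let

$$
B_k(\rho)=\mathbf 1\{\Delta=k,\ \hat F_k(T)\le\rho\hat F_k(\infty)\}+\mathbf 1\{\Delta=0\}\frac{(\rho\hat F_k(\infty)-\hat F_k(T))_+}{\hat S(T)} .
$$

For a fixed $\alpha\in[1,\infty]$, set

$$
d_k(\rho)=\mathbb E[B_k(\rho)-\rho\hat F_k(\infty)],\qquad D_k=\frac{\|d_k\|_{L^\alpha[0,1]}}{\mathbb E\hat F_k(\infty)},\qquad D=\sum_kD_k .
$$

The model is CR D-calibrated if $D=0$.

**Definition 2.4** (*Background risk*). A background is a vector $b=(b_1,\dots,b_K)$ of nonnegative integrable functions on $[0,\infty)$. Each patient receives an additional event time, possibly infinite, with cause-specific hazards $b_k$. This event is independent of $(X,T^*,\Delta^*,C)$, and the earlier of the two events is the one that occurs. With $G(t)=\exp(-\int_0^t\sum_jb_j)$, the updated model is

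$$
d\hat F_k^b=G\,(d\hat F_k+\hat S\,b_k\,dt),\qquad \hat S^b=G\hat S .
$$

The true curves change by the same formula. We write $d_k^b,D_k^b,D^b$ for the quantities of Definition 2.3 computed with the updated model in the exposed population. The model is *stable* if $D^b=0$ for every $b$.

**Definition 2.5** (*Auto-calibration for a cause*). Let $Z_k=(\hat F_k(\cdot),\hat S(\cdot))$ be the pair of predicted curves. The model is auto-calibrated for cause $k$ if, for every $t$, almost surely,

$$
\begin{aligned}
\mathbb P(T\le t,\Delta=k\mid Z_k)&=\int_0^t\mathbb P(T>s\mid Z_k)\,\frac{d\hat F_k(s)}{\hat S(s)},\\
\mathbb P(T\le t,\Delta\ne0\mid Z_k)&=-\int_0^t\mathbb P(T>s\mid Z_k)\,\frac{d\hat S(s)}{\hat S(s)} .
\end{aligned}
$$

In words, among patients who receive the same two curves, the observed hazards equal the predicted ones. Without censoring, this is the usual condition

$$
\mathbb P(T^*\le t,\Delta^*=k\mid Z_k)=\hat F_k(t),\qquad \mathbb P(T^*>t\mid Z_k)=\hat S(t).
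$$

If censoring is independent of the outcome given $Z_k$, it is the same condition at all times with $\mathbb P(C>t\mid Z_k)>0$.

We also use the *completed outcome* $(\tilde T,\tilde\Delta)$. It equals $(T^*,\Delta^*)$ for an uncensored patient. For a censored patient, it is drawn from the model conditionally on survival to $C$. Its CIFs and survival function given $X$ are denoted by $\tilde F_k$ and $\tilde S$.

### 2.2 Related work

**Calibration in survival analysis.** Haider et al. (2020) introduced D-calibration, and Alberge et al. (2026) extended it to competing risks. The latter state that CR D-calibration implies both marginal calibration and correct calibration plots. Their proof treats the predicted curves as non-random, and both implications can fail when predictions depend on covariates. For the first, see the unfocused forecaster of Gneiting et al. (2007). For the second, see Example 3.1. For uncensored outcomes, Theorem 1 shows that both implications hold for stable models.

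**Auto-calibration.** This notion (Tsyplakov, 2011) is at the top of the known hierarchies of calibration (Gneiting and Resin, 2023; Resin et al., 2026). It is strictly stronger than uniformity of the probability integral transform (PIT) together with marginal calibration. Existing checks condition on the forecast (Strähl and Ziegel, 2017) or compare forecasts through a kernel (Widmann et al., 2021).

**Calibration on parts of the outcome space.** The closest work restricts the forecast to a tail or an interval of outcomes, renormalizes it, and checks the resulting PIT (Allen et al., 2025; Wessel and Allen, 2026). Auto-calibration implies these properties, whereas plain PIT uniformity does not. The easy halves of Theorems 1 and 2 are of the same kind. To our knowledge, the converses and the rate in Theorem 4 are new.

**Borrowed ideas.** The completed outcome is Efron's (1967) self-consistency construction. Using analyticity to replace all tests by one random test goes back to Bierens (1990); see also Cuesta-Albertos et al. (2007). Our lower bound adapts the instability of limited-angle tomography (Davison, 1983), with cutoffs made of iterated convolutions (Hörmander, 1983, §1.3).

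## 3 CHARACTERIZING STABLE CALIBRATION

### 3.1 A background added to the existing causes

**Example 3.1** (*Perfect scores with reversed risks*). Take $K=2$ and no censoring. Let $p=p(X)$ be uniform on $\{1/4,3/4\}$, let $S=\hat S=e^{-t}$, and set

$$
\hat F_1(t)=p\,(1-e^{-t}),\qquad F_1(t)=(1-p)(1-e^{-t}).
$$

For both causes, the normalized CIF is $1-e^{-t}$ for every patient, and the true and predicted probabilities average $1/2$. Hence $D={\rm cal}_K^\alpha=0$, although every calibration plot has slope $-1$.

Now let a short background shock kill one third of the patients from cause 1. As its duration tends to zero,

$$
d_1^b(1/2)\longrightarrow\frac23\,\mathbb E\Big[\frac{1-2p}{p}\Big(\frac p2-\frac14\Big)_+\Big]=-\frac1{36}.
$$

The shock moves the two groups to different parts of the histogram, where their errors no longer cancel.

**Theorem 1** (Stability is auto-calibration). *Let $K\ge2$ and fix a cause $k$. Under Assumptions 2.1 and 2.2, $D_k^b=0$ for every background $b$ if and only if the model is auto-calibrated for cause $k$. In particular, a model is stable if and only if it is auto-calibrated for every cause.*

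*Proof sketch.* A shock at time zero adds a deterministic constant to the denominator $\hat F_k^b(\infty)$. Expanding in this constant removes the denominator and leaves polynomial identities in the background. A second cause lets us vary $G$ and $Gb_k$ independently. Polarization and the ordering of time then show that the error is orthogonal to every function of the predicted curves. The full proof is in Appendix B.1. ∎

For $K=2$, the pair $Z_k$ is the whole prediction, so stability is full auto-calibration. If $Z_k$ determines $X$, stability forces $\hat F_k=F_k$ throughout follow-up.

**Two causes are necessary.** For $K=1$, the updated PIT is $1-G(T)\hat S(T)$, with no patient-specific denominator. Take two equally likely groups whose predicted curves agree on $[0,1]$ and differ later. Give them opposite nonzero errors $S-\hat S$ supported in $[0,1]$, and no censoring. The errors cancel under every background, but the model is not auto-calibrated.

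**The conditioning cannot be enlarged.** For $K=3$, let $p$ be a uniformly random permutation of $(1,2,3)/6$, with sign $\sigma$. Predict $\hat F_k=p_k(1-e^{-t})$, and obtain the true CIFs by replacing $p$ with $p+\sigma(1,-1,0)/12$. Since $\mathbb E[\sigma\mid p_k]=0$, this model is stable in the absence of censoring. It is not calibrated given all three curves. This is the gap between class-wise and joint calibration (Vaicenavicius et al., 2019).

### 3.2 A background recorded as a new cause

Suppose now that background events receive their own label, $\star$. We set $F_\star=\hat F_\star=0$ and apply Definition 2.4 to the $K+1$ causes, with $\int b_\star>0$ and $b_1=\dots=b_K=0$. Write $\Phi_k=\hat F_k/\hat F_k(\infty)$ for the predicted timing of cause $k$.

**Theorem 2** (Stability under a new cause). *Let $K\ge1$. In addition to Assumptions 2.1 and 2.2, suppose that for $k\le K$ the $F_k$ have densities and the $\hat F_k$ have positive densities. The enlarged model is CR D-calibrated for every $b_\star$ if and only if, for all $t$ and all $k\le K$:*

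*(a) survival is auto-calibrated: $\mathbb P(\tilde T>t\mid\hat S(\cdot))=\hat S(t)$;*

*(b) incidence is marginally calibrated: $\mathbb P(\tilde T\le t,\tilde\Delta=k)=\mathbb E\hat F_k(t)$;*

*(c) timing is auto-calibrated: $\mathbb P(\tilde T\le t\mid\tilde\Delta=k,\Phi_k(\cdot))=\Phi_k(t)$.*

*For $K=1$, these conditions reduce to (a), and the density assumptions can be dropped.*

*Proof sketch.* The new cause gives (a), as in Theorem 1. For an old cause no shock is available, and the background only reweights time. We extend the calibration identity analytically to weights concentrated near finitely many times, and then separate those times one by one. The full proof is in Appendix B.2. ∎

Without censoring, (b) is ${\rm cal}_K^\alpha=0$ at every horizon. Example 3.1 satisfies (a)–(c). So a new cause tests the predicted timing conditionally, but tests the probabilities of the causes only on average.

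## 4 HOW TO CHECK STABILITY?

### 4.1 One random background is enough

Let $u_1,u_2,\dots$ enumerate the backgrounds that equal $\mathbf 1_{[r,s]}/(1+s)$ in one coordinate and zero in the others, for rational $0\le r<s$. For $\eta>0$ and independent uniform variables $\xi_i$ on $(0,1)$, set

$$
b^\xi=\eta\sum_{i\ge1}2^{-i}\xi_iu_i .
$$

This background affects each patient with probability at most $\eta$.

**Theorem 3** (All or almost none). *In the setting of Theorem 1, either $D_k^b=0$ for every $b$, or $D_k^{b^\xi}>0$ for almost every $\xi$.*

*Proof sketch.* The moments of $d_k^b$ are continuous in $b$ and analytic in any finite number of its coefficients. A zero set of positive probability therefore extends to all backgrounds. The full proof is in Appendix B.3. ∎

**Testing auto-calibration.** The exposed population can be simulated from $m$ i.i.d. held-out patients. Draw $\xi$ once. For each patient, draw an independent background event and substitute it for $(T_i,\Delta_i)$ if it comes first. Let $\hat d_k$ be the empirical version of $d_k^{b^\xi}$.

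**Corollary 4.1.** *Reject when $\max_k\|\hat d_k\|_2>(1+\sqrt{2\log(K/\beta)})/\sqrt m$. If the model is auto-calibrated for every cause, the rejection probability is at most $\beta$. Otherwise, for almost every $\xi$, it tends to one as $m\to\infty$.*

*Proof.* Condition on $\xi$. Each $\hat d_k$ is an average of i.i.d. functions with values in $[-1,1]$. Thus $\|\hat d_k-d_k^{b^\xi}\|_2$ has mean at most $m^{-1/2}$, and changes by at most $2/m$ when one patient is replaced. By McDiarmid's inequality, it exceeds $m^{-1/2}+s$ with probability at most $e^{-ms^2/2}$. Conclude with a union bound and Theorems 1 and 3. ∎

**Proposition 4.2** (Fixed backgrounds are not enough). *Let $K=2$. For every finite family of backgrounds, there are a model and an uncensored population such that $D^b=0$ on that family, but the model is not stable.*

The construction is in Appendix B.5.

### 4.2 Approximate stability and calibration plots

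We measure the plots by the smooth calibration error of Kakade and Foster (2008):

$$
{\rm sCE}=\sup_{k,\tau,\varphi}\Big|\mathbb E\big[(\tilde F_k(\tau)-\hat F_k(\tau))\,\varphi(\hat F_k(\tau))\big]\Big| ,
$$

where $\varphi:[0,1]\to[-1,1]$ is 1-Lipschitz. Without censoring, $\tilde F_k=F_k$.

**Theorem 4** (The optimal rate is logarithmic).

*(a) There is an absolute constant $C_0$ such that, in the setting of Theorem 1 and for $0<\varepsilon\le1/2$,*

$$
\sup_bD^b\le\varepsilon\quad\Longrightarrow\quad{\rm sCE}\le\frac{C_0}{\log(1/\varepsilon)} .
$$

*(b) For every integer $L\ge1$, there is an uncensored example with two causes such that*

$$
\sup_bD^b\le3^{-L}\qquad\text{and}\qquad{\rm sCE}\ge\frac1{1536(L+2)} .
$$

*In this example, one calibration plot has mean absolute deviation at least $1/32$ from the diagonal.*

*Proof sketch.* Shocks control moments of degree $N$ at a cost exponential in $N$, and polynomials of degree $N$ approximate $\varphi$ within $O(1/N)$. For the lower bound, note that a plot depends on the *sum* of the risks predicted before and after an error occurs. A histogram bucket depends on a weighted *difference* of these risks. An error that oscillates in the sum is therefore almost invisible. The full proofs are in Appendices B.4 and B.5. ∎

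## 5 DISCUSSION AND CONCLUSION

**Limitations.** Our results are theoretical. The test in Corollary 4.1 is consistent, but Theorem 4(b) shows that its signal can be exponentially small, and we claim no power advantage over conditional tests. We do not characterize stability under narrower families, such as constant hazards or backgrounds that feed only one existing cause. When censoring depends on covariates that the predictions discard, Definition 2.5 concerns observed hazards, which may differ from the uncensored ones.

**Conclusion.** A model that passes the CR D-calibration check need not pass in a second population, even when the two differ only by a known independent risk. The models that always pass are exactly those that are auto-calibrated cause by cause. A recalibration method meant to carry over to all such populations must therefore achieve this conditional property.

# SUPPLEMENTARY MATERIALS

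## A PRELIMINARY LEMMAS

For a cause $k$ and a background $b$, define the random atomless measures

$$
M=G\,(d\hat F_k+\hat S\,b_k\,dt),\qquad Q=G\,(d\tilde F_k+\tilde S\,b_k\,dt).
$$

Write $|M|$ and $|Q|$ for their total masses. We have $|M|>0$, and we set $V(t)=M(t,\infty)/|M|$.

**Lemma A.1** (Completion commutes with backgrounds). *The measure $Q$ is the cause-$k$ incidence of the completed outcome in the exposed population, and*

$$
d_k^b(\rho)=\mathbb E\int\mathbf 1\{M[0,t]\le\rho|M|\}\,(Q-M)(dt).\tag{1}
$$

*Proof.* Put $\bar C(t)=\mathbb P(C>t\mid X)$ and $A(t)=\mathbb E[\mathbf 1\{C\le t\}S(C)/\hat S(C)\mid X]$. Separating uncensored from censored patients gives

$$
d\tilde F_k=\bar C\,dF_k+A\,d\hat F_k,\qquad\tilde S=\bar CS+A\hat S .
$$

A background multiplies both $S$ and $\hat S$ by $G$, so it changes neither $\bar C$ nor $A$. The completed incidence after exposure is thus $\bar C\,dF_k^b+A\,d\hat F_k^b=Q$.

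The set $\{t:M[0,t]\le\rho|M|\}$ has $M$-mass $\rho|M|$, of which $(\rho|M|-M[0,c])_+$ lies after time $c$. Hence $B_k(\rho)$ is the conditional probability, given the observation, that the completed outcome has cause $k$ and falls in this set. Taking expectations gives (1). ∎

In particular, the masses $|M|$ sum to one over the causes, and so do the masses $|Q|$. For $n\ge1$, Fubini's theorem gives

$$
I_n(b):=\mathbb E\int V^n\,d(Q-M)=n\int_0^1(1-\rho)^{n-1}d_k^b(\rho)\,d\rho .\tag{2}
$$

Thus $|I_n(b)|\le nD_k^b$. Moreover, $D_k^b=0$ if and only if $I_n(b)=0$ for all $n\ge1$.

**Lemma A.2** (Self-consistency). *Auto-calibration for cause $k$ is equivalent to*

$$
\mathbb E[\tilde F_k(t)\mid Z_k]=\hat F_k(t)\quad\text{and}\quad\mathbb E[\tilde S(t)\mid Z_k]=\hat S(t)\quad\text{for all }t.\tag{3}
$$

*Proof.* Work under a regular conditional law given $Z_k$. Let $N_k$, $N$ and $N_0$ be the subdistribution functions of $T$ on $\{\Delta=k\}$, $\{\Delta\ne0\}$ and $\{\Delta=0\}$. Put $Y=1-N-N_0$ and $a(t)=\int_{[0,t]}dN_0/\hat S$. By the definition of the completed outcome,

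$$
d\,\mathbb E[\tilde F_k\mid Z_k]=dN_k+a\,d\hat F_k,\qquad\mathbb E[\tilde S\mid Z_k]=Y+a\hat S,\qquad d\,\mathbb E[\tilde S\mid Z_k]=-dN+a\,d\hat S .
$$

If (3) holds, the middle identity gives $1-a=Y/\hat S$. The other two then give $dN_k=Y\,d\hat F_k/\hat S$ and $dN=-Y\,d\hat S/\hat S$, which is Definition 2.5.

Conversely, $dN=-Y\,d\hat S/\hat S$ implies $d(Y/\hat S)=-dN_0/\hat S$. So $1-a=Y/\hat S$, and (3) follows by substitution. ∎

**Lemma A.3** (Total mass). *If $D^b\le\varepsilon$, then $|d_k^b(1)|\le\sqrt{2\varepsilon}$ for every $k$.*

*Proof.* Let $\pi_j=\mathbb E\hat F_j^b(\infty)$. The function $d_j^b(\rho)+\rho\pi_j$ is nonnegative and nondecreasing. If $d_j^b(1)=-x\pi_j$ with $x>0$, then $x\le1$ and $d_j^b(\rho)\le(1-\rho-x)\pi_j$. Integrating over $[1-x,1]$ gives $x^2/2\le\varepsilon$. So $d_j^b(1)\ge-\pi_j\sqrt{2\varepsilon}$ for every $j$. The upper bound follows from $\sum_jd_j^b(1)=0$ and $\sum_j\pi_j=1$. ∎

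**Lemma A.4** (A shock removes the denominator). *There is an absolute constant $\gamma>0$ with the following property. Suppose that $D_k^{b'}\le\varepsilon\le1$ for every background $b'$ obtained from $b$ by increasing $b_k$. Then, for all $\ell\ge0$ and $n\ge1$,*

$$
\Big|\mathbb E\Big[|M|^\ell\int M(t,\infty)^n\,(Q-M)(dt)\Big]\Big|\le24^{\ell+n}\varepsilon^\gamma .
$$

*Proof.* Fix $a>0$ and add $\delta^{-1}\log(1+a)\mathbf 1_{[0,\delta]}$ to $b_k$. Denote the resulting objects by $b^\delta,M^\delta,Q^\delta$. On $(\delta,\infty)$, we have $M^\delta=M/(1+a)$ and $Q^\delta=Q/(1+a)$. As $\delta\to0$, we have $M^\delta[0,\delta]\to a/(1+a)$. The total variation of $Q^\delta-M^\delta$ on $[0,\delta]$ is at most

$$
\tilde F_k(\delta)+\hat F_k(\delta)+\sup_{[0,\delta]}|\tilde S-\hat S|\longrightarrow0 .
$$

By dominated convergence, $I_n(b^\delta)\to(1+a)^{-1}a^{-n}J_n(1/a)$, where

$$
J_n(z)=\mathbb E\Big[(1+z|M|)^{-n}\int M(t,\infty)^n\,(Q-M)(dt)\Big].
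$$

By (2), $|J_n|\le4n3^n\varepsilon\le24^n\varepsilon$ on the segment $[1/3,1/2]$. Also, $J_n$ is holomorphic for $|z|<1$, and $|J_n|\le2\cdot4^n\le24^n$ for $|z|\le3/4$.

We apply the two-constants theorem (Ransford, 1995, §4.3). It states that a holomorphic function bounded by $1$ on this disc and by $\varepsilon$ on the segment is bounded by $\varepsilon^{\omega(z)}$, where $\omega>0$ is the harmonic measure of the segment in the slit disc. With $\gamma=\min_{|z|\le1/4}\omega(z)$, we get $|J_n|\le24^n\varepsilon^\gamma$ for $|z|\le1/4$.

The coefficient of $z^\ell$ in $J_n$ is $(-1)^\ell\binom{n+\ell-1}{\ell}$ times the moment in the statement. Cauchy's estimate concludes. ∎

## B PROOFS

### B.1 Proof of Theorem 1

If (3) holds, then $\mathbb E[Q\mid Z_k]=M$. Since $M$ is a function of $Z_k$, (1) vanishes.

Conversely, suppose that $D_k^b=0$ for all $b$. Lemma A.4 with $\varepsilon=0$ and the identity $M[0,t]=|M|-M(t,\infty)$ give, for every $b$,

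$$
\mathbb E\int M[0,t]^\ell\,M(t,\infty)^n\,(Q-M)(dt)=0\qquad(\ell\ge0,\ n\ge1).\tag{4}
$$

**Step 1: from backgrounds to signed weights.** On $\Omega=(0,\infty)\times\{1,2\}$, define the random measures

$$
\begin{aligned}
\mu(dt,1)&=d\hat F_k, & \mu(dt,2)&=\hat Se^{-t}dt,\\
\nu(dt,1)&=d\tilde F_k-d\hat F_k, & \nu(dt,2)&=(\tilde S-\hat S)e^{-t}dt .
\end{aligned}
$$

Their total variations are at most 3, and $\sigma(\mu)=\sigma(Z_k)$. Write $t$ for the time coordinate of $\omega\in\Omega$. For a bounded function $v$ on $\Omega$, set

$$
P(v)=\mathbb E\int\mu(v\mathbf 1_{<t})^\ell\,\mu(v\mathbf 1_{>t})^n\,v(\omega)\,\nu(d\omega).
$$

This is a homogeneous polynomial in $v$ of degree $r=\ell+n+1$. Identity (4) says that $P$ vanishes at every function with components $(G,\ e^tGb_k)$.

Let $v^0$ have components $((1+e^{-t})/2,\ 1/4)$. Let $v$ be smooth and compactly supported in $\Omega$, and write $(w_1,w_2)$ for the components of $v^0+sv$. For small real $s$, we have $w_1(0)=1$, $w_1\ge1/4$ and $0\le e^{-t}w_2\le-w_1'$. Choose a cause $j\ne k$ and set

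$$
b_k=e^{-t}w_2/w_1,\qquad b_j=-w_1'/w_1-b_k,
$$

with all other hazards zero. This is the only place where $K\ge2$ is used. The resulting background has $G=w_1$ and $e^tGb_k=w_2$. So the polynomial $s\mapsto P(v^0+sv)$ vanishes near zero, and its coefficient of $s^r$, which is $P(v)$, is zero.

**Step 2: ordering the times.** Let $O\subset\Omega^r$ be the set where the time coordinates are strictly increasing. Let $\Gamma$ be the restriction to $O$ of $\mathbb E[\mu^{\otimes\ell}\otimes\nu\otimes\mu^{\otimes n}]$. Ties have measure zero because $\mu$ is atomless, so

$$
P(v)=\ell!\,n!\int v^{\otimes r}\,d\Gamma .
$$

By polarization, the symmetrization of $\Gamma$ annihilates all products $v_1\otimes\dots\otimes v_r$ of smooth compactly supported functions. It is therefore zero. The images of $O$ under distinct permutations are disjoint, so $\Gamma=0$.

Now vary $\ell\ge0$ and $n\ge1$, and permute the $\mu$-coordinates. For every $q$, the measure $\mathbb E[\nu\otimes\mu^{\otimes q}]$ then vanishes on the region where at least one $\mu$-coordinate is later than the $\nu$-coordinate.

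**Step 3: conditioning.** Let $R(t)=\mu(\mathbf 1_{>t})$, which is positive because $\hat S>0$. By Step 2, for all bounded measurable $g,f_1,\dots,f_q$,

$$
\mathbb E\Big[\prod_{i=1}^q\mu(f_i)\int g(\omega)R(t)\,\nu(d\omega)\Big]=0 .
$$

The bounded functions $g(\omega)\prod_i\mu(f_i)$ form a multiplicative class that generates the σ-algebra of $(Z_k,\omega)$. By the monotone class theorem, $\mathbb E\int\Psi(Z_k,\omega)R(t)\,\nu(d\omega)=0$ for every bounded measurable $\Psi$. Replacing $\Psi$ by $\Psi\mathbf 1\{R>\delta\}/R$ and letting $\delta\to0$ gives

$$
\mathbb E\int\Psi(Z_k,\omega)\,\nu(d\omega)=0 .
$$

The first component of $\nu$ yields the first identity in (3). The second component yields the other, because $\tilde S$ and $\hat S$ are continuous. Lemma A.2 concludes. ∎

### B.2 Proof of Theorem 2

Appendix A uses $\hat F_k(\infty)>0$ only to ensure that $|M|>0$. This also holds for the cause $\star$, since $\int b_\star>0$.

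**Sufficiency.** For the cause $\star$, condition (a) gives $\mathbb E[Q\mid\hat S]=M$, so (1) vanishes. For $k\le K$, the indicator in (1) depends only on $\Phi_k$ and $t$. By (c), $\mathbb E[Q-M\mid\Phi_k]$ is a multiple of $G\,d\Phi_k$. Hence $d_k^b(\rho)=\rho\,d_k^b(1)$, and $d_k^b(1)=0$ by (b).

**Necessity of (a).** Repeat Appendix B.1 for the cause $\star$. The first components of $\mu$ and $\nu$ are now zero, so only $w_2$ matters in Step 1. It is realized without another cause by $G(t)=1-\int_0^te^{-u}w_2(u)\,du$ and $b_\star=e^{-t}w_2/G$.

No densities have been used so far. For $K=1$, (a) implies (b) and (c), which settles that case.

**Necessity of (b) and (c).** Fix $k\le K$. Let $f>0$ and $g$ be jointly measurable densities of $\hat F_k$ and $\tilde F_k$. For a weight $w\ge0$, put $U_w(t)=\int_0^twf\big/\int_0^\infty wf$.

*Step 1: arbitrary weights.* By right-continuity and Lemma A.3, $d_k^b$ vanishes on all of $[0,1]$. So, for $w=G$ and every continuous $h$,

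$$
\mathbb E\int w(t)\,h(U_w(t))\,(g(t)-f(t))\,dt=0 .\tag{5}
$$

This identity is preserved by scaling $w$, and by bounded almost-everywhere convergence to a nonzero weight. It therefore holds for positive decreasing step functions.

Fix the breakpoints and a polynomial $h$. The left side of (5) is real analytic in the positive step values. Indeed, under complex relative perturbations of size at most $1/2$, the denominator of $U_w$ does not vanish and $|U_w|\le3$. Strictly decreasing values form an open set, so (5) holds for all positive step functions. By limits, it holds for all nonzero nonnegative step functions and all continuous $h$. Taking $h=1$ and $w=\mathbf 1_{[0,t]}$ gives (b).

*Step 2: finitely many times.* Let $\mathcal T$ be the set of Lebesgue points of the integrable map $t\mapsto(f(t),g(t))\in L^1(\mathbb P)^2$. It has full measure. Fix $t_0<\dots<t_N$ in $\mathcal T$ and $w_0,\dots,w_N>0$. Write

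$$
f_j=f(t_j),\qquad r_j=g(t_j)/f_j,\qquad s_j=\sum_{i\le j}w_if_i,\qquad s_{-1}=0 .
$$

Apply (5) to $w=\delta^{-1}\sum_jw_j\mathbf 1_{[t_j,t_j+\delta]}$. As $\delta\to0$, the functions $u\mapsto f(t_j+\delta u)$ and $u\mapsto g(t_j+\delta u)$ converge in $L^1(\mathbb P\otimes du)$ on $[0,1]$ to $f_j$ and $g(t_j)$. In the limit,

$$
\mathbb E\Big[s_N\sum_jr_j\int_{s_{j-1}/s_N}^{s_j/s_N}h\Big]=\mathbb E[s_N]\int_0^1h .\tag{6}
$$

Both sides define finite positive measures, so (6) holds for all bounded measurable $h$.

Take $h=\delta^{-1}\mathbf 1_{[0,\delta]}$ and $h=\delta^{-1}\mathbf 1_{[1-\delta,1]}$. Fatou's lemma shows that $s_Nr_0$ and $s_Nr_N$ are integrable. Applying this to pairs of times shows that every $f_ir_j$ is integrable.

Next let $h$ be the derivative of $\min(u,\lambda(1-u))$, for $\lambda>0$. With $c_j=r_j-r_{j+1}$, summation by parts gives

$$
\sum_{j<N}\mathbb E\big[c_j\min(s_j,\ \lambda(s_N-s_j))\big]=0 .\tag{7}
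$$

*Step 3: separating the terms.* Let $x=(f_1,\dots,f_N)/f_0$. We prove by induction on $j$ that $\mathbb E[c_jf_0\mid x]=0$. If this holds for all indices below $j$, their terms in (7) vanish.

For positive $a,v_1,\dots,v_N$, choose $w_0=a$, $w_i=v_i$ for $1\le i\le j$, and $w_i=v_i/\lambda$ for $i>j$. Put

$$
W_-=\sum_{1\le i\le j}v_ix_i,\qquad W_+=\sum_{i>j}v_ix_i .
$$

Term $j$ of (7) equals $\mathbb E[c_jf_0\min(a+W_-,W_+)]$. As $\lambda\to0$, each term $i>j$ tends by dominated convergence to $\mathbb E[c_i\sum_{l>i}v_lf_l]$. Thus term $j$ does not depend on $a,v_1,\dots,v_j$. It tends to zero with these parameters, so it is zero.

Let $\Pi$ be the finite signed measure $c_jf_0W_+\,d\mathbb P$. Multiplying $v_{j+1},\dots,v_N$ by $\theta$ gives

$$
\int\min\big((a+W_-)/W_+,\ \theta\big)\,d\Pi=0\qquad(a,\theta>0).
$$

Taking right derivatives in $\theta$, we see that the image of $\Pi$ under $(a+W_-)/W_+$ is zero. Hence $\int e^{-\theta a/W_+-\theta W_-/W_+}\,d\Pi=0$ for all $a,\theta>0$. By uniqueness of Laplace transforms, the image of $\Pi$ under $(1/W_+,\ W_-/W_+)$ is zero. So is its image under $(W_-,W_+)$.

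Integrating $e^{-W_--W_+}/W_+$ against $\Pi$ gives $\mathbb E[c_jf_0e^{-v\cdot x}]=0$ for all $v\in(0,\infty)^N$. A second use of Laplace uniqueness completes the induction.

*Step 4: the whole curve.* By Step 3, $\mathbb E[r_jf_0\mid x]$ does not depend on $j$. Therefore, for any two times $s,t$ among those chosen and any $E\in\sigma(x)$,

$$
\mathbb E[\mathbf 1_E\,g(t)]=\mathbb E\Big[\mathbf 1_E\,\frac{g(s)}{f(s)}\,f(t)\Big].\tag{8}
$$

The finite set of times was arbitrary. By the π–λ theorem, (8) holds for all $s,t\in\mathcal T$ and all $E$ in $\mathcal G=\sigma(f(t)/f(s):s,t\in\mathcal T)$.

Fix $s\in\mathcal T$. The curve $\Phi_k$ is obtained by integrating $f(\cdot)/f(s)$ and normalizing, so by Fubini's theorem it is $\mathcal G$-measurable up to null sets. Integrating (8) over $t\le\tau$ gives

$$
\mathbb E[\tilde F_k(\tau)\mid\Phi_k]=\Phi_k(\tau)\,\mathbb E\Big[\frac{g(s)}{f(s)}\hat F_k(\infty)\,\Big|\,\Phi_k\Big].
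$$

The case $\tau=\infty$ identifies the last factor as $\mathbb P(\tilde\Delta=k\mid\Phi_k)$. This proves (c). ∎

### B.3 Proof of Theorem 3

**Continuity.** If $b'\to b$ in $L^1$, then $M'\to M$ and $Q'\to Q$ in total variation for each $X$. Since $|M|>0$, also $V'\to V$ uniformly. By bounded convergence, $I_n$ is continuous in $b$.

**Analyticity.** Fix a background $b^0$ and consider $b=b^0+\sum_{i\le N}x_iu_i$ for $x\in(0,\infty)^N$. A complex perturbation with $|x_i'-x_i|\le\kappa x_i$ satisfies

$$
|b_j'-b_j|\le\kappa b_j,\qquad|G'/G-1|\le e^{\kappa\|b\|_1}-1 .
$$

For small $\kappa$, the densities $dM'/dM$ and $dQ'/dQ$ are within $1/2$ of 1, uniformly in $X$ and $t$. The total mass of $M'$ then has modulus at least $|M|/2$, and $|V'|\le3$. The quantity $\int(V')^n\,d(Q'-M')$ is therefore holomorphic in $x'$ and uniformly bounded. Hence $I_n$ is real analytic in $x$ on $(0,\infty)^N$.

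**Conclusion.** Suppose that $D_k^{b^\xi}=0$ with positive probability, and fix $n$ and $N$. By Fubini's theorem, there is a value of $(\xi_i)_{i>N}$ for which $I_n(b^\xi)$ vanishes on a set of $(\xi_1,\dots,\xi_N)$ of positive measure. A nonzero real analytic function on a connected open set has a null zero set. Consequently,

$$
I_n\Big(b^{(N)}+\sum_{i\le N}x_iu_i\Big)=0\quad\text{for all }x\in(0,\infty)^N,
$$

where $b^{(N)}=\eta\sum_{i>N}2^{-i}\xi_iu_i$ satisfies $\|b^{(N)}\|_1\le\eta2^{-N}$. As $N\to\infty$, backgrounds of this form approximate any given background in $L^1$. By continuity, $I_n\equiv0$. This holds for all $n$, so $D_k^b=0$ for all $b$ by (2). ∎

### B.4 Proof of Theorem 4(a)

Here $C_1$ denotes an absolute constant that may change from line to line. Fix $k$, $b$ and $\varphi$. Let $\sigma_Q$ and $\sigma_M$ be the expected images of $Q$ and $M$ under $t\mapsto(p,y)=(|M|,M(t,\infty))$. Each has mass at most one. For $\sigma=\sigma_Q-\sigma_M$, Lemmas A.3 and A.4 give

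$$
\Big|\int d\sigma\Big|\le\sqrt{2\varepsilon},\qquad\Big|\int p^\ell y^n\,d\sigma\Big|\le24^{\ell+n}\varepsilon^\gamma\quad(n\ge1).
$$

By Jackson's theorem, for each $N\ge1$ there is a polynomial $P$ of degree at most $N$ with $|P-\varphi|\le C_1/N$ on $[0,1]$. A polynomial of degree $N$ bounded by 1 on $[0,1]$ is bounded by $6^N$ on the unit disc (Bernstein's lemma). So the absolute values of the coefficients of $P$ sum to at most $C_1^N$.

Let $h(y)=(1-y)^N$. Since $1-h$ has no constant term,

$$
\Big|\int P(p)(1-h(y))\,d\sigma\Big|+\Big|\int(1-h)\,d\sigma\Big|\le C_1^N\varepsilon^\gamma .
$$

Since $M$ is atomless, $\int h\,d\sigma_M=\mathbb E\int_0^{|M|}h\le1/N$. It follows that

$$
\int h\,d\sigma_Q=\int h\,d\sigma_M+\int d\sigma-\int(1-h)\,d\sigma\le\frac1N+\sqrt{2\varepsilon}+C_1^N\varepsilon^\gamma .
$$

Write $\varphi=(\varphi-P)+P(1-h)+Ph$, and bound the last term using $\|P\|_\infty\int h\,d(\sigma_Q+\sigma_M)$. We obtain

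$$
\big|\mathbb E[(|Q|-|M|)\varphi(|M|)]\big|=\Big|\int\varphi(p)\,d\sigma\Big|\le\frac{C_1}N+C_1\sqrt\varepsilon+C_1^N\varepsilon^\gamma .
$$

Take $N=\lfloor c\log(1/\varepsilon)\rfloor$ for a small absolute constant $c>0$. The bound becomes $C_0/\log(1/\varepsilon)$. If this $N$ is zero, the same bound is trivial for large enough $C_0$.

Finally, take $b_j=r^2\mathbf 1_{[\tau,\tau+1/r]}$ for one cause $j\ne k$, with all other hazards zero. As $r\to\infty$, we have $|M|\to\hat F_k(\tau)$ and $|Q|\to\tilde F_k(\tau)$. Bounded convergence concludes. ∎

### B.5 The two constructions

Both constructions have two causes, no censoring, and $S=\hat S=e^{-t}$. Let $\hat s(t)$ and $s(t)$ be the predicted and true probabilities that an event at time $t$ has cause 1. For that cause,

$$
M=Ge^{-t}(\hat s+b_1)\,dt,\qquad Q-M=Ge^{-t}(s-\hat s)\,dt .
$$

For cause 2, replace $\hat s,s,b_1$ by $1-\hat s,1-s,b_2$.

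**Proof of Proposition 4.2.** Choose a nonzero continuous $\psi$ supported in $[1,2]$, with $|\psi|\le1/4$ and $\int Ge^{-t}\psi\,dt=0$ for each background in the family. This is possible because there are finitely many linear constraints. Let $X$ be uniform on $\{-1,1\}$, and set

$$
\hat s=\tfrac12+X\psi,\qquad s=\hat s+\tfrac14X\mathbf 1_{[0,1]} .
$$

For each background in the family and each cause, neither $|M|$ nor the restriction of $M$ to $[0,1]$ depends on $X$. The measure $Q-M$ is supported in $[0,1]$ and is odd in $X$. So (1) vanishes. However, $Z_1$ determines $X$ and $F_1\ne\hat F_1$. By Theorem 1, the model is not stable. ∎

**Proof of Theorem 4(b).** Put $q=L+2$ and $N=3q$. Let $X_1,X_2$ be independent, each the average of $q$ independent uniform variables on $[-1,1]$. Their common density $\chi$ is a convolution of $q$ uniform densities, each with a derivative of total variation $q$. So $\chi$ is even, compactly supported and of class $C^L$, with $\|\chi^{(j)}\|_1\le q^j$ for $j\le L$.

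Split $[0,\tau]$, where $\tau=\log4$, into consecutive intervals $E_1,E_2,E_3$, each of mass $1/4$ under $e^{-t}dt$. Set

$$
\zeta=\cos(N(X_1+X_2)),\qquad\hat s=\tfrac12+\tfrac14(X_1\mathbf 1_{E_1}+X_2\mathbf 1_{E_3}),\qquad s=\hat s+\tfrac14\zeta\mathbf 1_{E_2}.
$$

*The plot is wrong.* We have

$$
\hat F_1(\tau)=\frac38+\frac{X_1+X_2}{16},\qquad F_1(\tau)-\hat F_1(\tau)=\frac\zeta{16}.
$$

By symmetry, $\mathbb E\zeta^2=\frac12+\frac12(\mathbb E\cos 2NX_1)^2\ge\frac12$. Since $\zeta$ is a function of $\hat F_1(\tau)$, the mean absolute deviation of the plot is $\mathbb E|\zeta|/16\ge1/32$. The test function $\varphi(p)=\cos(16N(p-3/8))/(16N)$ gives

$$
{\rm sCE}\ge\frac{\mathbb E\zeta^2}{256N}\ge\frac1{1536(L+2)} .
$$

*Every background nearly misses the error.* Fix $b$, $k$, $\rho$ and $t\in E_2$. Then

$$
M[0,t]-\rho|M|=(1-\rho)M[0,t]-\rho M(t,\infty)=a_0\pm(a_1X_1-a_2X_2),
$$

with deterministic coefficients and $a_1,a_2\ge0$. Let $H\subset\mathbb R^2$ be the set where this affine function is nonpositive. It is invariant under translations along some direction $u=(u_1,u_2)$ with $u_1,u_2\ge0$ and $u_1+u_2=1$. Integrating by parts $L$ times along the lines in this direction gives

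$$
\big|\mathbb E[\mathbf 1_H(X_1,X_2)\,\zeta]\big|\le N^{-L}\,\|\partial_u^L(\chi\otimes\chi)\|_1\le(q/N)^L=3^{-L}.
$$

By (1), $|d_k^b(\rho)|\le\frac14\,3^{-L}\int_{E_2}Ge^{-t}dt$ for every $\rho$. On the other hand, $|M|\ge\frac12\int_{E_2}Ge^{-t}dt$. Hence $D_k^b\le\frac12\,3^{-L}$ for both causes, and $D^b\le3^{-L}$ for every background. ∎
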